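# A Short Proof of the Rate $1/k$ in the Linear Prediction of Long-Memory Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godet showed that two predictors built on $k$ observations of a long-memory series, the truncated Wiener–Kolmogorov predictor and the best AR($k$) predictor, approach the optimal mean squared error at the rate $1/k$. We obtain the upper bound from the triangle inequality, without estimating any covariance. Two short identities show that the rate is attained and give both constants. We also shorten the analysis of the errors caused by estimating the coefficients.

A stationary series has long memory when its autocovariances are not absolutely summable. Its remote past then matters for prediction, and one wants to know the cost of keeping only $k$ observations. Let $\sigma_\varepsilon^2$ be the mean squared error of the Wiener–Kolmogorov predictor, $v'_k$ that of its truncation to $k$ terms, and $v_k$ that of the best predictor with $k$ terms. The main result of Godet (2007, Proposition 2.1.1 and Theorem 3.3.1), which is also the subject of the journal version (Godet, 2009), is that
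$$0\le v_k-\sigma_\varepsilon^2\le v'_k-\sigma_\varepsilon^2=O(k^{-1}),$$
and that both differences have exact order $k^{-1}$ for fractionally integrated noise.

Godet's proof bounds the covariances, compares a double series with a singular double integral, and then studies $v'_k-v_k$ through explicit formulas for the predictor coefficients. The shortest later proof of the upper bound that we know is Lemma 2.3 of Ing, Chiou and Guo (2016). It combines the covariance bound with a maximal moment inequality of Ing and Wei (2006). The order of $v_k-\sigma_\varepsilon^2$ for fractional noise is usually deduced from the partial autocorrelations found by Hosking (1981), as in Song (2026), or from a Toeplitz determinant (Böttcher and Widom, 2005). Inoue (2008) and Chigansky and Kleptsyna (2025) obtain exact asymptotics for other models by deeper methods.

Our upper bound needs neither covariances nor a moment inequality. The truncation error is a convolution, and we cut its second factor at the same lag as the first. For the exact order of $v_k-\sigma_\varepsilon^2$, we symmetrise one finite sum instead of solving the Yule–Walker equations.

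Section 1 describes the model. **The main result is proved in Proposition 2.1.1 and Theorem 3.2.1.** Sections 2.2 and 3.3, which that proof does not use, recover and sharpen Godet's bounds for estimated coefficients. The Appendix contains a counterexample that settles an ambiguity in the original hypotheses.

## 1 Model

Let $(X_n)_{n\in\mathbb Z}$ be a centred, weakly stationary process with autocovariance $\sigma$, where $\sum_h|\sigma(h)|=\infty$. We assume that
$$X_n=\sum_{j\ge0}b_j\varepsilon_{n-j},\qquad \varepsilon_n=\sum_{j\ge0}a_jX_{n-j},$$
with $a_0=b_0=1$, $a\in\ell^1$ and $b\in\ell^2$. The $\varepsilon_n$ are centred and uncorrelated, with variance $\sigma_\varepsilon^2$. We write $A(z)=\sum a_jz^j$ and $B(z)=\sum b_jz^j$. The letters $c,C$ denote positive constants that may change from line to line.

Fix $d\in(0,1/2)$. Following Godet, we assume for every $\delta>0$ that
$$|a_j|\le Cj^{-d-1+\delta},\qquad |b_j|\le Cj^{d-1+\delta}\qquad(j\ge1).\tag{H$_\delta$}$$
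This assumption has two readings, and we treat both.

- If $C$ does not depend on $\delta$, then $(\mathrm H_0)$ holds. We prove the rate $O(k^{-1})$.
- If $C$ may depend on $\delta$, we prove the rate $O(k^{-1+\delta})$ for every $\delta>0$, which is what Godet's argument gives. The Appendix shows that $O(k^{-1})$ is false in general under this reading.

Fractionally integrated noise F($d$) is the case $A(z)=(1-z)^d$, $B(z)=(1-z)^{-d}$. It satisfies $(\mathrm H_0)$, because for non-integer $\beta$ the $n$th coefficient of $(1-z)^{-\beta}$ is equivalent to $n^{\beta-1}/\Gamma(\beta)$.

For $u\in\ell^1$, the variable $\sum u_jX_{n-j}=\sum(u*b)_j\varepsilon_{n-j}$ has variance $\sigma_\varepsilon^2\|u*b\|_2^2$. Taking $u=a$ in this expansion shows that $a*b=(1,0,0,\dots)$. Hence, whenever $u_0=1$,
$$\mathbb E\Big(\sum_{j\ge0}u_jX_{n-j}\Big)^2=\sigma_\varepsilon^2+\sigma_\varepsilon^2\|(u-a)*b\|_2^2.\tag{1}$$
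Since $u*w$ is a linear combination of shifts of $w$, the triangle inequality gives
$$\|u*w\|_2\le\|u\|_1\|w\|_2.\tag{2}$$

## 2 The Wiener–Kolmogorov Predictor

By (1), the best linear predictor of $X_{k+1}$ from the whole past is $-\sum_{j\ge1}a_jX_{k+1-j}$. Its truncation and the resulting error are
$$\widetilde X'_k(1)=-\sum_{j=1}^ka_jX_{k+1-j},\qquad v'_k=\mathbb E\big(X_{k+1}-\widetilde X'_k(1)\big)^2.$$

### 2.1 Error due to Truncation

**Proposition 2.1.1.** *For every $\delta>0$ we have $v'_k-\sigma_\varepsilon^2=O(k^{-1+\delta})$. Under $(\mathrm H_0)$ we have $v'_k-\sigma_\varepsilon^2=O(k^{-1})$. For F($d$),*
$$v'_k-\sigma_\varepsilon^2\sim\sigma_\varepsilon^2\,\frac{d\tan\pi d}{\pi k}.$$

*Proof.* Write $u^{\le}$ and $u^{>}$ for the parts of a sequence $u$ with indices $j\le k$ and $j>k$. By (1), $v'_k-\sigma_\varepsilon^2=\sigma_\varepsilon^2\|a^>*b\|_2^2$. By (2),
$$\|a^>*b\|_2\le\|a^>\|_2\,\|b^{\le}\|_1+\|a^>\|_1\,\|b^>\|_2.\tag{3}$$
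Under $(\mathrm H_\delta)$ with $0\le\delta<\min(d,\frac12-d)$, the right side is at most
$$Ck^{-d-1/2+\delta}\,k^{d+\delta}+Ck^{-d+\delta}\,k^{d-1/2+\delta}=2Ck^{-1/2+2\delta}.$$
This proves both upper bounds.

For F($d$), put $A_k(z)=\sum_{j\le k}a_jz^j$. The relation $(j+1)a_{j+1}=(j-d)a_j$ gives $(1-z)A_k'+dA_k=(d-k)a_kz^k$, that is,
$$(A_kB)'=(d-k)a_k\,z^k(1-z)^{-d-1}.$$
Let $s_n\sim n^d/\Gamma(1+d)$ be the coefficients of $(1-z)^{-d-1}$. Integrating term by term gives the coefficients of $A_kB-1$, so that
$$\frac{v'_k-\sigma_\varepsilon^2}{\sigma_\varepsilon^2}=(k-d)^2a_k^2\sum_{n\ge0}\frac{s_n^2}{(n+k+1)^2}\sim\frac{k^{-1}}{\Gamma(-d)^2\Gamma(1+d)^2}\int_0^\infty\frac{x^{2d}\,\mathrm dx}{(1+x)^2}.$$
Here we set $n=\lfloor kx\rfloor$ and used dominated convergence, with majorant $C(1+x)^{2d-2}$. The integral equals $2\pi d/\sin2\pi d$, and $|\Gamma(-d)|\,\Gamma(1+d)=\pi/\sin\pi d$. ∎

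The splitting of a kernel into a near and a far part, used in (3), is a classical device in fractional integration (Stein, 1970, Chapter V).

For $\sigma_\varepsilon=1$, the constant printed in Godet (2007) simplifies to half of ours, a factor 2 being omitted there when the double sum is folded. Our value agrees with the behaviour $d^2$ as $d\to0$ stated in that paper.

**Remark.** Inequality (3) also handles slowly varying factors. Suppose that $b_j\sim L_1(j)j^{d-1}$ and $a_j\sim-L_2(j)j^{-d-1}$. By Karamata's theorem, (3) is $O(L_1(k)L_2(k)k^{-1/2})$. As $x\uparrow1$ we have $B(x)\to\infty$, so $A(1)=0$. The Abelian theorem for power series, applied to $B(x)$ and $A(x)/(1-x)$, then turns $AB=1$ into $L_1L_2\to d\sin(\pi d)/\pi$. The rate is again $O(k^{-1})$.

### 2.2 Error due to Parametric Estimation

Here and in Section 3.3, $X$ is Gaussian, and the coefficients are estimated from a sample $Y_1,\dots,Y_T$ of an independent copy. As in Godet (2007), $T\to\infty$ first and then $k\to\infty$. We use two standard facts.

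- **(Y)** Young's inequality: $\|u*w\|_2\le\|u\|_p\|w\|_q$ if $p,q\ge1$ and $1/p+1/q=3/2$.
- **(G)** A polynomial $Z$ of degree at most 2 in jointly Gaussian variables satisfies $\|Z\|_{L^q}\le C_q\|Z\|_{L^2}$ for all $q<\infty$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, a tight family of such polynomials is therefore bounded in every $L^q$.

Let $a_j=a_j(\theta_0)$, where $\theta_0$ is interior to a compact Euclidean set $\Theta$. Put $g_\theta(\lambda)=|\sum_ja_j(\theta)e^{ij\lambda}|^2$. Let $f$ be the spectral density of $X$, and $I_T$ the mean-corrected periodogram of $Y$. The Whittle estimate $\hat\theta$ minimises $Q_T(\theta)=\int_{-\pi}^{\pi}g_\theta I_T$. The predictor $\widetilde X'_{T,k}(1)$ is obtained by replacing $a_j$ with $a_j(\hat\theta)$.

Like Godet, we work in the setting of Fox and Taqqu (1986): an identifiable family satisfying their conditions A1–A6, with a nonsingular information matrix. We need only the following consequences.

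- **(F1)** $g_\theta(\lambda)$ is jointly continuous, and so are its first two $\theta$-derivatives near $\theta_0$.
- **(F2)** $Q(\theta)=\int g_\theta f$ has its only minimum at $\theta_0$, and $Q''(\theta_0)$ is positive definite.
- **(F3)** $\sqrt T(\hat\theta-\theta_0)$ converges in law. This is their Theorem 2, which Godet also uses.

**Theorem 2.2.1.** *Suppose that each $a_j(\cdot)$ is $C^2$ near $\theta_0$, and that $|\nabla a_j(\theta_0)|=O(j^{-1+\delta})$ for every $\delta>0$. Then, with $C$ independent of $k$,*
$$\limsup_{T\to\infty}\,T\,\mathbb E\big(\widetilde X'_{T,k}(1)-\widetilde X'_k(1)\big)^2\le C.$$

*Proof.* We first show that, for continuous $\psi$ and $\eta>0$,
$$\mathbb P\Big(\Big|\int\psi\,(I_T-f)\Big|>\eta\Big)=O(T^{-2}).\tag{4}$$
By Cauchy–Schwarz, $|\sigma(h)|\le C(\sum_{j\ge|h|}b_j^2)^{1/2}$, which decays like a power of $|h|$. By Isserlis' formula, each sample covariance $\int\cos(h\lambda)I_T$ therefore converges in $L^2$ at a polynomial rate. Now (G) and Markov's inequality give (4) for $\psi=\cos h\lambda$. Since $I_T$ and $f$ are even and nonnegative, uniform approximation extends (4) to all $\psi$. A finite net extends it to the supremum over any compact set of functions $\psi$.

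By (F1), (F2) and (4), there is a fixed open ball around $\theta_0$ with the following property. Outside an event of probability $O(T^{-2})$, the ball contains $\hat\theta$, and the eigenvalues of $Q_T''$ lie in $[c,C]$ throughout it. In that case $Q_T'(\hat\theta)=0$, and so
$$c\,|\hat\theta-\theta_0|\le|Q_T'(\theta_0)|\le C\,|\hat\theta-\theta_0|.$$
The right inequality and (F3) show that $\sqrt T\,Q_T'(\theta_0)$ is tight. Its coordinates are quadratic in $Y$, so it is bounded in $L^4$ by (G). The left inequality and the boundedness of $\Theta$ then give $\mathbb E|\hat\theta-\theta_0|^4=O(T^{-2})$.

Each $a_j$ is bounded on $\Theta$, by (F1) and Parseval's identity. Hence, for fixed $j$,
$$a_j(\hat\theta)-a_j(\theta_0)=\nabla a_j(\theta_0)\cdot(\hat\theta-\theta_0)+O(|\hat\theta-\theta_0|^2).$$
By the independence of $X$ and $Y$, it remains to bound the variance of $\sum_{j\le k}\partial_la_j(\theta_0)X_{k+1-j}$ uniformly in $k$, for each coordinate $l$. This follows from (Y), because $b\in\ell^q$ for some $q<2$ and $(\partial_la_j(\theta_0))_j\in\ell^p$ for every $p>1$. ∎

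### 2.3 Conclusion

Under $(\mathrm H_0)$, truncation costs $O(1/k)$ and Whittle estimation costs $O(1/T)$. The second bound implies Godet's $O(k^{2d}/T)$. Chan, Huang and Ing (2013) prove related moment bounds for the conditional sum of squares estimate in ARFIMA models.

## 3 Fitting an Autoregressive Model

### 3.1 Rationale

Let $\phi=(\phi_0,\dots,\phi_k)$ minimise the variance of $\sum_{j\le k}\phi_jX_{k+1-j}$ subject to $\phi_0=1$. The minimum is $v_k$, and the AR($k$) predictor is $\widehat X_k(1)=-\sum_{j=1}^k\phi_jX_{k+1-j}$. With $r(h)=\sum_j\phi_j\sigma(h-j)$, the Yule–Walker equations read
$$r(1)=\dots=r(k)=0,\qquad r(0)=v_k.\tag{5}$$
Let $p_k$ be the last coefficient $\phi_k$ of the fit of order $k$, so that $p_0=1$. The Durbin–Levinson recursion (Brockwell and Davis, 1991, Proposition 5.2.1) gives
$$p_{k+1}=-r(k+1)/r(0),\qquad v_k-v_{k+1}=p_{k+1}^2v_k.\tag{6}$$

### 3.2 Rate of Convergence

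**Theorem 3.2.1.** *For every $\delta>0$ we have $v_k-\sigma_\varepsilon^2=O(k^{-1+\delta})$. Under $(\mathrm H_0)$ we have $v_k-\sigma_\varepsilon^2=O(k^{-1})$. For F($d$),*
$$v_k-\sigma_\varepsilon^2\sim\sigma_\varepsilon^2\,\frac{d^2}{k}.$$

*Proof.* As Godet observes, $\sigma_\varepsilon^2\le v_k\le v'_k$. The upper bounds therefore follow from Proposition 2.1.1.

For F($d$), set $b_j=0$ for $j<0$. Then $jb_j=(j-1+d)b_{j-1}$ for all $j$, and hence
$$(h-d)b_jb_{j+h}-(h-1+d)b_jb_{j+h-1}=jb_jb_{j+h-1}-(j+1)b_{j+1}b_{j+h}.$$
The sum over $j$ telescopes to zero, which gives the familiar recurrence
$$(h-d)\,\sigma(h)=(h-1+d)\,\sigma(h-1)\qquad(h\in\mathbb Z).$$

Take $h=k+1-i-j$, multiply by $\phi_i\phi_j$, and sum over $0\le i,j\le k$. By symmetry, $i+j$ may be replaced with $2i$ in the linear factors. Thus
$$\sum_{i=0}^k(k+1-d-2i)\,\phi_i\,r(k+1-i)=\sum_{i=0}^k(k+d-2i)\,\phi_i\,r(k-i).$$
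By (5), only $i=0$ survives on the left and only $i=k$ on the right. By (6), what remains is
$$(k+1-d)\,p_{k+1}=(k-d)\,p_k.$$
So $p_k=-d/(k-d)$. Since $v_n\to\sigma_\varepsilon^2$ by the upper bound, (6) yields
$$v_k-\sigma_\varepsilon^2=\sum_{n>k}\frac{d^2\,v_{n-1}}{(n-d)^2}\sim\sigma_\varepsilon^2\,\frac{d^2}k.\qquad∎$$

The formula for $p_k$ is due to Hosking (1981). The symmetrisation is a finite form of the integration by parts used for orthogonal polynomials whose weight satisfies a Pearson equation.

### 3.3 Error due to Yule–Walker Estimation

Put $\hat\sigma(h)=T^{-1}\sum_{t=1}^{T-|h|}Y_tY_{t+|h|}$. Replacing $\sigma$ with $\hat\sigma$ in the Yule–Walker equations defines coefficients $\hat\phi$ and a predictor $\widehat X_{T,k}(1)$. Let $\rho_T$ equal $T^{-1}$, $T^{-1}\log T$ or $T^{4d-2}$ according as $d<1/4$, $d=1/4$ or $d>1/4$.

**Lemma 3.3.1.** *Suppose that $|A(e^{i\lambda})|\le C|\lambda|^\gamma$ with $0\le\gamma<1/2$. For every $u\in\ell^1$ and every set $J$ of $m$ consecutive integers,*
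$$\Big|\sum_{j\in J}u_j\Big|\le Cm^{1/2-\gamma}\|u*b\|_2.$$

*Proof.* See Appendix 4.1.

**Theorem 3.3.1.** *Suppose that $\sigma(j)\sim c_1j^{2d-1}$ and $b_j\sim c_2j^{d-1}$, with $c_1,c_2>0$. Then*
$$M_k=\lim_{T\to\infty}\rho_T^{-1}\,\mathbb E\big(\widehat X_{T,k}(1)-\widehat X_k(1)\big)^2$$
*exists. It is $O(k)$ if $d<1/4$, and $O(k^{1-4d+\delta})$ for every $\delta>0$ if $d\ge1/4$.*

*Proof.* Let $\Delta_h=\hat\sigma(h)-\sigma(h)$ for $|h|\le k$. Isserlis' formula gives the classical limits (Hosking, 1996)
$$\rho_T^{-1}\,\mathbb E\Delta_h\Delta_l\to\begin{cases}\sum_s\big[\sigma(s)\sigma(s+h-l)+\sigma(s+h)\sigma(s-l)\big],&d<1/4,\\ c_3,&d\ge1/4,\end{cases}\tag{7}$$
where $c_3$ does not depend on $h$ or $l$. Subtracting the two Yule–Walker systems gives
$$\sum_{j=1}^k\sigma(i-j)(\hat\phi_j-\phi_j)=-\sum_{j=0}^k\hat\phi_j\Delta_{i-j}\qquad(1\le i\le k).$$
A Yule–Walker polynomial has no zero in the unit disc (Brockwell and Davis, 1991, §8.1), so $\|\hat\phi\|_1\le2^k$. For fixed $k$, it follows that $\hat\phi-\phi=O(|\Delta|)$. The right side is therefore $-\xi_i+O(|\Delta|^2)$, where $\xi_i=\sum_j\phi_j\Delta_{i-j}$. By (G), $\mathbb E|\Delta|^4=O(\rho_T^2)$. With $\Sigma_k=(\sigma(i-j))_{1\le i,j\le k}$, independence gives
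$$M_k=\lim_{T\to\infty}\rho_T^{-1}\,\mathbb E\,\xi^\top\Sigma_k^{-1}\xi,$$
and this limit exists by (7). Put $u=\phi-a^{\le}$. By (1), Proposition 2.1.1 and Theorem 3.2.1, we have $\|u*b\|_2=O(k^{-1/2+\delta})$.

*Case $d\ge1/4$.* Here $M_k=c_3(\sum_j\phi_j)^2\,\mathbf 1^\top\Sigma_k^{-1}\mathbf 1$. Since $B(x)\to\infty$ as $x\uparrow1$, we have $A(1)=0$. So for small $\delta>0$,
$$|A(e^{i\lambda})|\le2\sum_j|a_j|\,|j\lambda|^{d-\delta}\le C|\lambda|^{d-\delta}.$$
Lemma 3.3.1 now bounds both factors:
$$\Big|\sum_j\phi_j\Big|\le\Big|\sum_ju_j\Big|+\|a^>\|_1=O(k^{-d+2\delta}),$$
$$\mathbf 1^\top\Sigma_k^{-1}\mathbf 1=\sup_{w\ne0}\frac{(\sum_jw_j)^2}{w^\top\Sigma_kw}=O(k^{1-2d+2\delta}).$$

*Case $d<1/4$.* From $w=a*(w*b)$ and (2), we get $\|w\|_2\le\|a\|_1\|w*b\|_2$. Thus the norm of $\Sigma_k^{-1}$ is bounded uniformly in $k$. The same inequality gives $\|u\|_p\le k^{1/p-1/2}\|u\|_2\to0$ for $1<p\le2$, so $\|\phi\|_p$ is bounded. Since $\sigma\in\ell^q$ for some $q<2$, (Y) shows that $r=\phi*\sigma$ is bounded in $\ell^2$. By (7),
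$$\lim_{T\to\infty}T\,\mathbb E\xi_i^2=\sum_s\big[r(s)^2+r(i+s)r(i-s)\big]\le2\|r\|_2^2\le C.$$
Summing over $i$ gives $M_k=O(k)$. ∎

### 3.4 Conclusion

Under $(\mathrm H_0)$, both methods lose $O(1/k)$ against the Wiener–Kolmogorov predictor. For F($d$), the ratio of the two losses satisfies
$$\frac{v_k-\sigma_\varepsilon^2}{v'_k-\sigma_\varepsilon^2}\to\frac{\pi d}{\tan\pi d}.$$
Truncation is thus nearly optimal for small $d$, and arbitrarily worse than AR fitting as $d\to1/2$. Theorem 3.3.1 implies Godet's three bounds for the estimation error, namely $O(k/T)$, $O(\sqrt k\log T/T)$ and $O(k^{1-2d}/T^{2-4d})$.

## 4 Appendix

### 4.1 Proof of Lemma 3.3.1

Let $D(\lambda)=\sum_{j\in J}e^{ij\lambda}$, so that $|D(\lambda)|\le\min(m,\pi/|\lambda|)$. Since $u=a*(u*b)$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big|\sum_{j\in J}u_j\Big|^2\le\|u*b\|_2^2\;\frac1{2\pi}\int_{-\pi}^\pi|A(e^{i\lambda})|^2|D(\lambda)|^2\,\mathrm d\lambda\le Cm^{1-2\gamma}\|u*b\|_2^2.\qquad∎$$

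### 4.2 A Counterexample when the Constants Depend on $\delta$

**Proposition 4.2.1.** *For each $d\in(0,1/2)$, some long-memory process satisfies $(\mathrm H_\delta)$ for every $\delta>0$ and has $\limsup_kk\,(v_k-\sigma_\varepsilon^2)=\infty$.*

*Proof.* Let $W_m(z)=m^{-d-1}(1-z^m)^2/(1-z)$. Its first $m$ coefficients equal $m^{-d-1}$, the next $m$ equal $-m^{-d-1}$, and the others vanish. The coefficients $w_{m,j}$ of $(1-z)^{-d}W_m$ satisfy
$$|w_{m,j}|\le Cm^{1-d}(m+j)^{d-2}.\tag{8}$$
For $j<4m$, this follows from the form $m^{-d-1}(1-z^m)^2(1-z)^{-d-1}$. For $j\ge4m$, it follows from the form $m^{-d-1}(1+\dots+z^{m-1})^2(1-z)^{1-d}$.

Put $m_n=2^n$ and $N_n=n^52^n$. For $\kappa>0$, define $A$ and $H=\sum h_jz^j$ by
$$A(z)=(1-z)^d-\kappa\sum_{n\ge1}n^{-2}z^{N_n}W_{m_n}(z)=(1-z)^d\big(1-H(z)\big).$$

*The hypotheses hold.* The blocks $[N_n,N_n+2m_n)$ are disjoint. On the $n$th block, $m_n\ge j/(3n^5)$ and $n\le\log_2j$. Hence $a_j=O(j^{-d-1}\log^8j)$.

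By (8), we may fix $\kappa$ so small that $\|h\|_1\le1/2$. Also by (8),
$$|jh_j|\le C\sum_{2^n\le j}n^3=O(\log^4j).$$
The coefficients $g_j$ of $G=1/(1-H)$ satisfy $\|g\|_1\le2$, so the identity $G'=H'G^2$ gives $jg_j=O(\log^4j)$. Therefore $B=1/A=(1-z)^{-d}G$ has coefficients $b_j=O(j^{d-1}\log^5j)$.

The process $X_n=\sum b_j\varepsilon_{n-j}$ thus has both representations of Section 1 and satisfies every $(\mathrm H_\delta)$ with $\delta>0$. Since $|A(e^{i\lambda})|\le\frac32|\lambda|^d$, its spectral density is unbounded, so it has long memory.

*The rate fails.* Take $k=N_n-1$ and $J=[N_n,N_n+m_n)$. On $J$ we have $\phi_j=0$. We also have $a_j\le-\kappa n^{-2}m_n^{-d-1}$ there, because the nonconstant coefficients of $(1-z)^d$ are negative. Lemma 3.3.1 with $u=\phi-a$ and $\gamma=d$, together with (1), gives
$$\kappa^2n^{-4}m_n^{-2d}\le Cm_n^{1-2d}\,(v_k-\sigma_\varepsilon^2).$$
Hence $k\,(v_k-\sigma_\varepsilon^2)\ge cn\to\infty$. ∎
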